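# Minimax estimation of average treatment effects using a randomized instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the no-interaction assumptions of Wang and Tchetgen Tchetgen (2018), an instrumental variable identifies the average treatment effect as the average Wald estimand. We ask how accurately this parameter can be estimated when the instrument propensity is known, and the conditional effect and the first stage are only Hölder continuous. The first stage is positive and of order $\kappa$, which may shrink with the sample size $n$. The covariate density is bounded away from zero and infinity.

When this density is known, we find, for all Hölder exponents, the exact condition under which the classical rate for doubly robust functionals is attainable up to logarithmic factors. When the condition fails, the risk is larger by a power of $n\kappa^2$. In that case we determine the minimax exponent if the conditional effect has Hölder exponent at most one, which is automatic with one or two covariates. The exponent has infinitely many phase transitions. When both Hölder exponents are at most one, we also determine the rate with an unknown covariate density, up to subpolynomial factors.

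## 1 Introduction

Many experiments randomize an encouragement to take a treatment, while the treatment itself remains confounded. Under monotonicity, a ratio of two sample means estimates the effect among compliers (Imbens and Angrist, 1994). Wang and Tchetgen Tchetgen (2018) showed that either of two no-interaction assumptions identifies the average treatment effect (ATE) in the whole population. It then equals the average Wald estimand
$$
\Delta=E\,\delta(X),\qquad \delta(X)=\delta^Y(X)/\delta^D(X),
$$
where $\delta^Y$ and $\delta^D$ are the conditional effects of the instrument on outcome and treatment.

This ratio is formed within levels of $X$, so even a randomized instrument leaves something to be modeled. The multiply robust estimator of Wang and Tchetgen Tchetgen needs a correct parametric model for either the effect $\delta$ or the first stage $\delta^D$. This raises the question of what can be achieved when neither is parametric, and how far regularity of one can make up for roughness of the other.

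Existing theory suggests an answer. Let $\sigma$ be the sum of the two Hölder exponents divided by the dimension of $X$. The classical rate is $n^{-1/2}$ for $\sigma\ge1/2$ and $n^{-2\sigma/(1+2\sigma)}$ otherwise. It originates in work on quadratic and smooth integral functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). Robins et al. (2009) proved that it is a lower bound for a mean missing at random. Robins et al. (2008, 2017) attained it with higher-order influence functions, provided that an auxiliary weighted density is smooth enough, and Liu et al. (2017) removed this proviso in the root-$n$ range. In our problem the weighted density contains the factor $\delta^D$, so the proviso remains even when the law of $X$ is known. Debiased estimators for the instrumental variable problem are studied by Frauen and Feuerriegel (2022) and Chen et al. (2025). Jin and Syrgkanis (2025) give lower bounds in a different framework, which specifies only the errors of the nuisance estimates.

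In this paper we show that the classical answer can be wrong even when the law of $X$ is known. For all Hölder exponents, we characterize when it is right. Where it is wrong, we determine the minimax exponent whenever $\delta$ has Hölder exponent at most one. This settles the problem, up to logarithmic factors, with one or two covariates. For a smoother $\delta$ in higher dimensions we prove only the lower bound in that region. The results are uniform in the strength of the instrument.

Two constructions drive the new rate. The lower bound lets $\delta^Y$ and $\delta^D$ vary on different scales, and ties the sign of the first to a high moment of the second. The upper bound writes the change in the Wald ratio between two resolutions through a $2\times2$ determinant, and estimates its two rows at different resolutions. Several supporting ideas are borrowed. Discarding selected multiresolution terms goes back to Kerkyacharian and Picard (1996) and Robins et al. (2008). Moment-matching priors appear in Lepski et al. (1999) and Cai and Low (2011), and priors with two scales in Kennedy et al. (2024).

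Section 2 describes the model and Section 3 states the results. Section 4 constructs and analyzes the estimators. Section 5 discusses what remains open. The lower bounds are proved in the Appendix.

## 2 Framework and notation

We observe $n$ independent copies of $(X,Z,D,Y)$. The covariates $X$ lie in $[0,1]^p$, the instrument $Z$ and treatment $D$ are binary, and $Y\in[0,1]$. Put
$$
\delta^D(X)=E[D\mid Z=1,X]-E[D\mid Z=0,X],
$$
and define $\delta^Y$ likewise.

Let $U$ be the unmeasured confounder. The model of Wang and Tchetgen Tchetgen (2018) assumes exclusion, relevance, $Z\perp U\mid X$ and $Y(d)\perp(D,Z)\mid(X,U)$. Their Theorem 1 gives $\mathrm{ATE}=\Delta$ if either $E[D\mid Z=1,X,U]-E[D\mid Z=0,X,U]$ or $E[Y(1)-Y(0)\mid X,U]$ is free of $U$.

For $s>0$, let $\|\cdot\|_s$ be the Hölder norm. It is the maximum of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder seminorms of the highest of these. Fix $L\ge2$ and $\gamma,\zeta>0$. We assume:

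- **B1** The density $g$ of $X$ lies in $[1/L,L]$. The instrument propensity $f(z\mid X)$ is known and at least $1/L$.
- **B2** $\delta^D=\kappa c$, where $0<\kappa\le1/4$, $c\ge1/L$ and $\|c\|_{p\zeta}\le L$.
- **B3** $|\delta|\le1$ and $\|\delta\|_{p\gamma}\le L$.

Thus $\gamma$ and $\zeta$ measure the smoothness *per dimension* of the effect and of the first stage. Write
$$
a=\delta c=\delta^Y/\kappa,\qquad \sigma=\gamma+\zeta,\qquad N=n\kappa^2.
$$

Let $R_{\rm known}=\inf_{\hat\Delta}\sup E|\hat\Delta-\Delta|$, where the supremum is over laws satisfying B1–B3 with a given pair $(g,f)$. Let $R_{\rm unknown}$ be the same quantity when the supremum also runs over $g$. Estimators may depend on $(\gamma,\zeta,L,\kappa)$.

Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $(p,\gamma,\zeta,L)$ unless stated otherwise. We write $\int h$ for $\int h(x)g(x)\,dx$.

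## 3 Minimax rates for the average treatment effect

The classical exponent is
$$
\rho_{\rm cl}=\min\Big\{\frac12,\ \frac{2\sigma}{1+2\sigma}\Big\}.
$$
Its validity depends on the condition
$$
2\zeta\ \ge\ \gamma(1-2\gamma-2\zeta).\tag{1}
$$
For integers $q\ge1$, let
$$
\sigma_q=\gamma+q\zeta,\qquad \rho_q=\frac{(q+2)\,\sigma_q}{q+1-\zeta/\gamma+2\sigma_q}.
$$
Define
$$
\rho=\rho_{\rm cl}\ \text{ if (1) holds},\qquad \rho=\min_{q\ge1}\rho_q\ \text{ if (1) fails}.
$$

**Theorem 1.** Assume B1–B3. There is a constant $C$ such that the following hold whenever $N\ge C$.

(i) For all $\gamma,\zeta>0$, we have $R_{\rm known}\ge C^{-1}N^{-\rho}$. This remains true for a binary outcome under the instrumental variable model with monotonicity and both no-interaction assumptions.

(ii) If (1) holds or $p\gamma\le1$, then $R_{\rm known}\le C(\log N)^C N^{-\rho}$. The bound is attained by an estimator with values in $[-1,1]$.

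Failure of (1) implies $\gamma<1/2$. Hence part (ii) covers every $(\gamma,\zeta)$ when $p\le2$. The next proposition, proved in Appendix A, describes the new exponent.

**Proposition 1.** Suppose that (1) fails. Put $\theta=1-\zeta/\gamma$ and $x_q^*=\rho/\sigma_q$.

(i) We have $\zeta<\gamma/2$, the minimum defining $\rho$ is attained, and $\rho<\rho_{\rm cl}<1/2$.

(ii) For every $q\ge1$,
$$
q(x_q^*-1)\le1-2\rho,\qquad q(x_q^*-1)+(\theta x_q^*-1)\le1-2\rho.\tag{2}
$$
At a minimizing $q$, the second inequality is an equality and $\theta x^*_q\ge1$.

(iii) For fixed $\gamma<1/2$, as $\zeta\downarrow0$, the minimizing $q$ tends to infinity and $\rho\to\gamma$.

**Corollary 1.** Under B1–B3 with known $g$, for every dimension and all Hölder exponents, the rate $N^{-\rho_{\rm cl}}$ is attainable up to logarithmic factors if and only if (1) holds.

Condition (1) is not symmetric in $\gamma$ and $\zeta$. A smooth first stage always compensates for a rough effect at the classical rate. A smooth effect need not compensate for a rough first stage. By Proposition 1(iii), the formula for $\rho$ changes infinitely often as the first stage becomes rougher. Table 1 gives an example.

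*Table 1. Exponents for five covariates and a Lipschitz effect ($\gamma=0.2$).*

| $\zeta$ | 0.05 | 0.02 | 0.01 | 0.005 | 0.001 | $\downarrow0$ |
|---|---|---|---|---|---|---|
| Classical $\rho_{\rm cl}$ | 0.333 | 0.306 | 0.296 | 0.291 | 0.287 | 0.286 |
| Minimax $\rho$ | 0.333 | 0.282 | 0.260 | 0.244 | 0.221 | 0.200 |
| Minimizing $q$ | – | 1 | 2 | 4 | 10 | $\infty$ |

In comparison, the complier effect $\int a/\int c$ can be estimated at rate $N^{-1/2}$ with no smoothness at all. Where Theorem 1(ii) applies, $N^{1/2-\rho}$ is therefore the price, up to logarithms, of extrapolating from compliers to the population.

We next drop knowledge of the covariate density.

**Theorem 2.** Assume B1–B3, $p\gamma\le1$ and $p\zeta\le1$. For each $\varepsilon>0$ there is a constant $C$, which may depend on $\varepsilon$, such that for $N\ge C$,
$$
C^{-1}\big\{N^{-\rho}+n^{-\sigma-\varepsilon}\big\}\ \le\ R_{\rm unknown}\ \le\ C\big\{(\log N)^CN^{-\rho}+(\log n/n)^{\sigma}\big\}.
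$$

Since $\rho<2\sigma$, ignorance of $g$ does not change the exponent when $\kappa\le n^{-1/4}$. Losses caused by a rough covariate density go back to Robins et al. (2008), and we claim no novelty for the form of the second term.

**Remark 1.** The same phenomenon occurs without an instrument. Suppose we observe $(X,D,DY)$, where $Y\in\{-1,1\}$ is missing at random, $P(D=1\mid X)=c/4$ and $E[Y\mid D=1,X]=\delta$. Let $g$ be known, and let $g,c,\delta$ obey the bounds in B1–B3. Then the risk bounds of Theorem 1 hold for $E[Y]$ with $N=n$, under the same restriction in (ii). The required changes are given at the end of Appendix C.

## 4 Bounded and rate-optimal estimation

Define
$$
Y^*=\frac{(2Z-1)Y}{\kappa f(Z\mid X)},\qquad D^*=\frac{(2Z-1)D}{\kappa f(Z\mid X)}.
$$
These variables are bounded by $L/\kappa$, and their conditional means given $X$ are $a$ and $c$. This section uses no other property of them. Final estimates are truncated to $[-1,1]$, which cannot increase their error.

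### 4.1 Estimating products of local moments

Take $F=C_1\lceil\log N\rceil$ folds, where $C_1$ is a large integer constant. Draw their sizes independently from the Poisson law with mean $n/(2F)$. The total exceeds $n$ with exponentially small probability, and in that event we report zero. We may therefore treat the folds as independent Poisson processes.

Let $k_0$ be the largest power of $2^p$ not exceeding $\varepsilon_1N/F$, for a small constant $\varepsilon_1$. Thus $k_0\asymp N/\log N$. *Level* $j\ge0$ is the partition of $[0,1]^p$ into $k_j=2^{pj}k_0$ congruent cubes. Its *height* is $\log k_j/\log k_0\ge1$.

Let $r=\lceil p\max(\gamma,\zeta)\rceil-1$. Let $\Pi_j$ be the $L^2(g)$ projection onto piecewise polynomials of degree at most $r$ at level $j$, and put $\Gamma_j=\Pi_j-\Pi_{j-1}$. On each cube $Q$, let $P$ be a polynomial basis that is orthonormal for the law of $X$ given $X\in Q$. By B1 these bases are uniformly bounded. Hence the $\Pi_j$ are uniformly bounded in sup norm.

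An *atom* of a level-$j$ cube $Q$ is a bounded parameter that has an estimator with bias $O(1/N)$ and variance $O(k_j/k_0)$. The estimator may use only observations with $X\in Q$, taken from a block of $O(\log N)$ folds. We need two kinds.

*Local moments.* For a known bounded $\phi$, both $k_j\int_Qa\phi$ and $k_j\int_Qc\phi$ are atoms. Their empirical versions in one fold are unbiased, with variance $O(k_jF/N)$.

*Inverse Gram matrices.* On a level-0 cube, let $M=E[cPP^\top\mid X\in Q]$. Its eigenvalues lie in $[1/L,L]$. Let $\hat M_1,\hat M_2,\dots$ be its unbiased estimates from different folds, and estimate $M^{-1}$ by
$$
L^{-1}\sum_{i=0}^{\lceil L^2\log N\rceil}\ \prod_{l=1}^i(I-\hat M_l/L).
$$
The bias is $O(1/N)$. If $\varepsilon_1$ is small, the operator norm of each factor has root mean square at most $1-1/(2L^2)$. Independence then bounds the second moment of the sum. So the entries of $M^{-1}$ are atoms.

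**Lemma 1.** Let $m$ be bounded and $J\ge j_1\ge\dots\ge j_m$. Consider
$$
T=\sum_{Q\text{ of level }J}w_Q\prod_{i=1}^m\alpha_{i,Q}.
$$
Here the $w_Q$ are known, $|w_Q|\lesssim1/k_J$, and $\alpha_{i,Q}$ is an atom of the level-$j_i$ cube containing $Q$. Define the *cost* of $T$ as the sum of $(\text{height}-1)$ over the levels $j_2,\dots,j_m$. Then $T$ can be estimated with root mean squared error $O\big(k_0^{(\mathrm{cost}-1)/2}\big)$.

*Proof.* Estimate the $m$ factors from disjoint blocks of folds and multiply. The bias is $O(1/N)$. Write each estimate as its mean plus a centered error, and expand.

Consider the term containing the errors with indices in a nonempty set $S$, and let $s=\min S$. Group its summands by their level-$j_s$ cube. Different groups are uncorrelated, because the $s$th errors are centered, independent across these cubes, and independent of the other factors. Each of the $k_{j_s}$ groups has second moment $O\big(k_{j_s}^{-2}\prod_{i\in S}(k_{j_i}/k_0)\big)$. The variance of the term is therefore
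$$
\lesssim k_0^{-1}\prod_{i\in S\setminus\{s\}}\frac{k_{j_i}}{k_0}\ \le\ k_0^{\mathrm{cost}-1}.\qquad\square
$$

For a known bounded $\phi$, the functions $\Gamma_j(a\phi)$ and $\Gamma_j(c\phi)$ are polynomials on each level-$j$ cube. Their coefficients in the basis $P$ are local moments of the parent cube. So Lemma 1 applies, after a bounded expansion, to integrals of products of such functions, projections $\Pi_la$ and $\Pi_lc$, and level-0 atoms. We charge $\Gamma_j$ to level $j$, which can only overstate the cost.

To prove Theorem 1(ii), we write $\Delta$ as a sum of at most $(\log N)^C$ terms. Each term will either be $O(k_0^{-\rho})$, or have cost at most $1-2\rho+O(1/\log k_0)$. We discard terms of the first kind and estimate those of the second by Lemma 1. The triangle inequality then gives the theorem.

Throughout, $\bar q=\lceil1/\zeta\rceil$, and $J=O(\log N)$ is chosen so that $k_J^{-\min(\gamma,\zeta)}\le1/k_0$.

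### 4.2 Estimation when condition (1) holds

Let $\delta_0$ and $w_0$ be the level-0 polynomial projections of $\delta$ and $1/c$ in $L^2(cg)$. On each cube $Q$,
$$
\delta_0=P^\top M^{-1}E[Pa\mid X\in Q],\qquad w_0=P^\top M^{-1}E[P\mid X\in Q].
$$
Their coefficients are thus polynomials in level-0 atoms. Put
$$
u=1-cw_0,\qquad v=a-c\delta_0=c(\delta-\delta_0).
$$
Then $\Pi_0u=\Pi_0v=0$. We claim that
$$
\|u-\Pi_ju\|_\infty\lesssim k_j^{-\zeta},\qquad \|v-\Pi_jv\|_\infty\lesssim k_j^{-\gamma}+k_0^{-\gamma}k_j^{-\zeta}.\tag{3}
$$

To see this, rescale a level-0 cube to unit size. Taylor's theorem and the equivalence of norms on polynomials give the rescaled bounds
$$
\|\delta-\delta_0\|_{p\gamma}\lesssim k_0^{-\gamma},\qquad \|1/c-w_0\|_{p\zeta}+\|c-\Pi_0c\|_{p\zeta}\lesssim k_0^{-\zeta}.
$$
Hence $\|u\|_{p\zeta}\lesssim k_0^{-\zeta}$. Next write
$$
v=(\Pi_0c)(\delta-\delta_0)+(c-\Pi_0c)(\delta-\delta_0).
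$$
The first summand has Hölder norm $O(k_0^{-\gamma})$ of order $p\gamma$. The second has Hölder norm $O(k_0^{-\gamma-\zeta})$ of order $p\min(\gamma,\zeta)$. For $s\le\max(\gamma,\zeta)$, a function with rescaled norm $A$ of order $ps$ is approximated at level $j$ to within $O(A(k_0/k_j)^s)$. This proves (3).

We have $\Delta=\int\delta_0+\int v/c$ and $\int vw_0=0$. Also
$$
1/c=w_0(1+u+\dots+u^{\bar q})+u^{\bar q+1}/c.
$$
Expanding $u$ and $v$ over levels $1,\dots,J$ gives
$$
\Delta=\int\delta_0+\sum_{q=1}^{\bar q}\ \sum_{l,j_1,\dots,j_q}\int w_0\,(\Gamma_lv)\prod_{i=1}^q\Gamma_{j_i}u+O(1/k_0).\tag{4}
$$
The first term has cost zero.

In any other term, let $y$ be the height of $l$, and let $x_1\ge\dots\ge x_q$ be the ordered heights of the $j_i$. By (3) the term is $O(k_0^{-e})$, where
$$
e=\min(\gamma y,\ \gamma+\zeta y)+\zeta\sum_{i=1}^qx_i.
$$
If $\sigma\ge1/2$, then $e\ge\sigma\ge\rho$, and all these terms are discarded.

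Suppose $\sigma<1/2$. Put $x^*=2/(1+2\sigma)\in(1,2)$, so that $\rho=\sigma x^*$ and $1-2\rho=x^*-1$. Condition (1) is equivalent to
$$
\gamma+2\zeta x^*\ge\rho.\tag{5}
$$
It suffices to show that a cost above $x^*-1$ forces $e\ge\rho$.

If $q=1$, the cost is $\min(y,x_1)-1$, so both heights exceed $x^*$. Then $e\ge\min(\sigma x^*,\gamma+2\zeta x^*)\ge\rho$.

If $q\ge2$, the cost is at most $(y-1)+\sum_{i\ge2}(x_i-1)$. Put $\omega=\min(\gamma,2\zeta)$ and $\langle t\rangle=\min(t,1)$. Since $x\ge2\langle x-1\rangle$ for $x\ge1$, we have
$$
\begin{aligned}
\min(\gamma y,\gamma+\zeta y)&\ge\gamma+\omega\langle y-1\rangle,\\
\zeta(x_1+x_2)&\ge2\zeta+\omega\langle x_2-1\rangle,\\
\zeta x_i&\ge\omega\langle x_i-1\rangle\qquad(i\ge3).
\end{aligned}
$$
Subadditivity of $\langle\cdot\rangle$ gives $e\ge\gamma+2\zeta+\omega(x^*-1)$. If $\omega=2\zeta$, this is at least $\rho$ by (5). If $\omega=\gamma$, it equals $\gamma x^*+2\zeta\ge\sigma x^*=\rho$. This proves Theorem 1(ii) under (1).

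### 4.3 Estimation with a rough first stage

Now suppose that (1) fails and $p\gamma\le1$. Then $\zeta<\gamma/2$ and $r=0$, so $\Pi_j$ averages over cubes. The difficulty with (4) is that $v$ inherits the roughness of $c$. We replace $v$ by a determinant in which this roughness cancels.

Put $a_j=\Pi_ja$, $c_j=\Pi_jc$ and $\delta_j=a_j/c_j$. On each cube $\delta_j$ is a weighted average of $\delta$, so $|\delta-\delta_j|\lesssim k_j^{-\gamma}$. For $j\ge1$ and $0\le l\le j$, define
$$
W_{j,l}=c_l\,\Gamma_ja-a_l\,\Gamma_jc,\qquad W_j=W_{j,j}=c_jc_{j-1}(\delta_j-\delta_{j-1}).
$$

**Lemma 2.** We have $|W_j|\lesssim k_j^{-\gamma}$ and $|W_j-W_{j,l}|\lesssim k_l^{-\gamma}k_j^{-\zeta}$. Moreover,
$$
\int(\delta_j-\delta_{j-1})=-\int\frac{W_j\,\Gamma_jc}{c_j\,c_{j-1}^2}.\tag{6}
$$

*Proof.* The first bound follows from the formula for $W_j$.

For the second, fix a point $x$. No $W_{j,l}$ changes if we subtract the constant multiple $\delta(x)c$ from $a$. After this subtraction, $|a_i(x)|\lesssim k_i^{-\gamma}$ for every $i$. Therefore, at $x$,
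$$
|W_j-W_{j,l}|=|(c_j-c_l)\Gamma_ja-(a_j-a_l)\Gamma_jc|\lesssim k_l^{-\zeta}k_j^{-\gamma}+k_l^{-\gamma}k_j^{-\zeta}.
$$
The last summand dominates because $\gamma\ge\zeta$.

Finally, conditioning on level $j-1$ shows that $\int(\delta_j-\delta_{j-1})c_j/c_{j-1}=0$. Subtracting this from the left side of (6) gives the right side. $\square$

Sum (6) over $j=1,\dots,J$. The sum equals $\Delta-\int a_0/c_0$ up to $O(1/k_0)$, and $\int a_0/c_0$ has cost zero.

Since $c_j-c_0=\sum_{i\le j}\Gamma_ic=O(k_0^{-\zeta})$, a Taylor expansion of $c_j^{-1}c_{j-1}^{-2}$ around $(c_0,c_0)$, of degree $\bar q-1$, has remainder $O(1/k_0)$. We are left with at most $(\log N)^C$ terms, with bounded coefficients, of the form
$$
T=\int c_0^{-q-2}\,W_j\prod_{i=1}^q\Gamma_{j_i}c,\qquad j=j_1\ge j_2\ge\dots\ge j_q\ge1.
$$
Let $x$ be the height of $j$, and let $\bar x\le x$ be the average height of $j_1,\dots,j_q$. By Lemma 2, $|T|\lesssim k_0^{-\gamma x-q\zeta\bar x}$. We treat $T$ by the following rule.

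- If $\gamma x+q\zeta\bar x\ge\rho$, discard it.
- Otherwise put
$$
y^*=(\rho-\zeta x-q\zeta\bar x)/\gamma,\qquad y=\max\{1,\min(x,y^*)\}.
$$
Let $l$ be the lowest level of height at least $y$. Replace $W_j$ by $W_{j,l}$ and estimate the result by Lemma 1.

We first bound the error of the replacement. It is zero if $l=j$. If $l<j$, then $y<x$, so $y\ge y^*$. Lemma 2 then bounds the error by a constant times $k_0^{-\gamma y-\zeta x-q\zeta\bar x}\le k_0^{-\rho}$.

The modified term has cost at most
$$
q(\bar x-1)+(y-1)+O(1/\log k_0).
$$
Since the term was retained, $\sigma_q\bar x\le\gamma x+q\zeta\bar x<\rho$. Thus $\bar x<x_q^*$. If $y=1$, the first inequality in (2) gives the required bound on the cost.

If $y>1$, then $y\le y^*\le\{\rho-(q+1)\zeta\bar x\}/\gamma$. Because $\zeta<\gamma/2$, the coefficient $q-(q+1)\zeta/\gamma$ is positive. Hence
$$
q\bar x+y\ \le\ \frac\rho\gamma+\Big\{q-\frac{(q+1)\zeta}\gamma\Big\}x_q^*\ =\ (q+\theta)x_q^*.
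$$
The second inequality in (2) now gives $q(\bar x-1)+(y-1)\le1-2\rho$. This completes the proof of Theorem 1(ii).

### 4.4 Estimation with an unknown covariate density

Suppose $p\gamma\le1$ and $p\zeta\le1$, so that $r=0$. The preceding arguments then use smoothness only through two facts: on level-$j$ cubes, $\delta$ and $c$ have oscillations $O(k_j^{-\gamma})$ and $O(k_j^{-\zeta})$. In particular, (3) follows directly from these facts.

Partition $[0,1]^p$ into $k_*\asymp n/\log n$ dyadic cubes, with a sufficiently small implied constant. Let $G_Q$ be their probabilities, and let $\hat G_Q$ be their frequencies in the first half of the data. By Chernoff's bound, $G_Q/2\le\hat G_Q\le2G_Q$ for all $Q$, except with probability $O(1/n)$.

Generate a Poisson sample of artificial covariates, of mean size $n/64$, from the histogram density with masses $\hat G_Q$. Give each artificial point the pair $(Y^*,D^*)$ of an unused observation from the second half that lies in the same cube. By Chernoff's bound again, some cube runs out with probability $O(1/n)$.

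Apart from these events, we obtain an exact Poisson sample whose covariate density is known and lies in $[1/(2L),2L]$. Its regression functions are the averages $\bar a$ and $\bar c$ of $a$ and $c$ over the $k_*$ cubes. The functions $\bar c$ and $\bar\delta=\bar a/\bar c$ inherit the oscillation bounds. So Sections 4.2 and 4.3 estimate $\sum_Q\hat G_Q\bar\delta_Q$ with error $O((\log N)^CN^{-\rho})$.

This target differs from $\int\bar\delta$ by $O(n^{-1/2})$ in mean absolute value. Finally,
$$
\Big|\Delta-\int\bar\delta\Big|=\Big|\int(\delta-\bar\delta)(1-c/\bar c)\Big|\lesssim k_*^{-\sigma}.
$$
This proves the upper bound in Theorem 2.

## 5 Discussion

With parametric working models and a known instrument propensity, a correct model for either the effect or the first stage gives root-$n$ estimation. In Hölder classes the two functions are no longer interchangeable. The estimand is linear in $\delta^Y$, but it depends on all moments of the local fluctuations of $\delta^D$. As the first stage becomes rougher, ever higher moments govern the lower bound.

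Three questions remain open. First, we have not determined the exponent when (1) fails and $p\gamma>1$, which requires $p\ge3$. Our determinant cancels locally constant effects but not locally polynomial ones, and the lower bound need not be sharp there. Second, our estimators use the smoothness indices, and we do not know whether adaptation has a price. Third, the upper bounds assume a known instrument propensity.

## Appendix

### A Proof of Proposition 1

Put $z=\zeta/\gamma$. Failure of (1) means $2z<1-2\sigma$. This implies $z<1/2$ and $\sigma<1/2$. It is also equivalent to $\rho_1<2\sigma/(1+2\sigma)$. Since $\rho_q\to\infty$ as $q\to\infty$, part (i) follows.

The second inequality in (2) is a rearrangement of $\rho\le\rho_q$, so it is an equality at a minimizer. For $q=1$, the first inequality is a rearrangement of $\rho\le\rho_{\rm cl}$. For $q\ge2$, note that
$$
(q-z)(1+qz)-q\{1+(q-1)z\}=z(q-1-qz)\ge0.
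$$
This gives $qx_q^*\le(q-1+\theta)x^*_{q-1}$. So the first inequality for $q$ follows from the second for $q-1$. Comparing the two relations at a minimizer gives $\theta x_q^*\ge1$, which proves (ii).

For fixed $q$, as $\zeta\downarrow0$, we have $\rho_q\to(q+2)\gamma/(q+1+2\gamma)$. These limits decrease strictly to $\gamma$ as $q\to\infty$. Also $\rho\ge\sigma_q/\theta>\gamma$ at a minimizer. Part (iii) follows. $\square$

### B A testing lemma

We use the method of two fuzzy hypotheses (Tsybakov, 2009, Section 2.7.4). The version below allows many observations per cube, as is needed for weak instruments.

Let $P_0$ be a law, and partition $[0,1]^p$ into $k$ cubes. For each cube $Q$ and latent value $\omega$, let $\ell_{Q,\omega}$ be a function of one observation that vanishes unless $X\in Q$. Suppose that
$$
E_0\ell_{Q,\omega}=0,\qquad|\ell_{Q,\omega}|\le w\le1/2,\qquad nE_0\ell_{Q,\omega}^2\le w^2.
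$$
Under hypothesis $s=\pm1$, draw the $\omega_Q$ independently from priors $\pi_{Q,s}$. The data then have law $(1+\sum_Q\ell_{Q,\omega_Q})\,dP_0$. With $\nu_Q=\pi_{Q,+}-\pi_{Q,-}$, put
$$
V_Q=\iint\exp\{2nE_0[\ell_{Q,\omega}\ell_{Q,\omega'}]\}\,d\nu_Q(\omega)\,d\nu_Q(\omega').
$$

**Lemma 3.** There is an absolute constant $\varepsilon_*>0$ with the following property. Suppose that $n\ge1/\varepsilon_*$ and $\sum_QV_Q+k2^{-1/w}\le\varepsilon_*$. Suppose also that the two prior means of $\Delta$ differ by at least $d$, and that both prior variances are at most $\varepsilon_*d^2$. Then every estimator has maximum risk at least $d/16$ over these laws.

*Proof.* Use a Poisson sample of mean size $2n$. It contains at least $n$ observations except with exponentially small probability.

In one cube the likelihood ratio is $\Lambda_\omega=\prod_i(1+\ell_{Q,\omega}(O_i))$, where the $O_i$ are the observations. Let $\Lambda_\pm$ be its two prior averages. The Poisson product formula gives $E_0(\Lambda_+-\Lambda_-)^2=V_Q$. With Taylor's theorem, it also gives
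$$
E_0\Lambda_\omega^{-1/w}=\exp\big\{2nE_0[(1+\ell_{Q,\omega})^{-1/w}-1]\big\}\le\exp\{Cw^{-2}nE_0\ell_{Q,\omega}^2\}\le e^C.
$$
By the inequalities of Jensen and Markov, $P_0(\Lambda_+<1/2)\le e^C2^{-1/w}$. Splitting according to whether $\Lambda_++\Lambda_-\ge1/2$, we obtain
$$
E_0\big(\sqrt{\Lambda_+}-\sqrt{\Lambda_-}\big)^2\le2V_Q+e^C2^{-1/w}.
$$

The cubes are independent under each mixture, and squared Hellinger distance is subadditive over products. For small $\varepsilon_*$, the two mixtures are therefore within $1/4$ in total variation.

Now test by comparing the estimator with the midpoint of the two prior means. The two error probabilities sum to at least $3/4$. By Chebyshev's inequality, $\Delta$ is within $d/4$ of its prior mean except with probability $16\varepsilon_*$. So under one of the priors, the estimation error is at least $d/4$ with probability at least $1/4$. $\square$

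Below, $H$ is the Legendre polynomial of degree $m$, so that $|H|\le1$ on $[-1,1]$. If $\xi$ is uniform on $[-1,1]$ and $h$ is smooth, Rodrigues' formula gives
$$
E[H(\xi)h(\xi)]=\frac1{2^{m+1}m!}\int_{-1}^1(1-t^2)^m\,h^{(m)}(t)\,dt.\tag{7}
$$

### C Proof of Theorem 1(i)

*A causal submodel.* Suppose $0<\kappa c\le1/2$ and $|\delta|\le1/3$. Let $U$ be a uniform sign independent of $(X,Z)$, and set
$$
\begin{aligned}
P(D(z)=1\mid X,U)&=\tfrac12+(z-\tfrac12)\kappa c+U/4,\\
P(Y(d)=1\mid X,U)&=\tfrac12+(d-\tfrac12)\delta-\delta U.
\end{aligned}
$$
Generate both $D(z)$ by thresholding one uniform error, and both $Y(d)$ by thresholding another. The errors are independent of each other and of $(X,Z,U)$. The instrumental variable assumptions, monotonicity and both no-interaction assumptions then hold.

Write $\tilde Z=2Z-1$, and define $\tilde D$ and $\tilde Y$ likewise. Averaging over $U$ gives
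$$
P(D,Y\mid Z,X)=\tfrac14\big(1+\kappa c\,\tilde Z\tilde D+\kappa a\,\tilde Z\tilde Y\big).\tag{8}
$$
Let $P_0$ correspond to $c=1$ and $a=0$. For $c=1+b$, the density relative to $P_0$ is $1+\ell$, where
$$
\ell=\frac{\kappa\tilde Z(b\tilde D+a\tilde Y)}{1+\kappa\tilde Z\tilde D},\qquad E_0[\ell\ell']=\frac{\kappa^2}{1-\kappa^2}\int(bb'+aa').\tag{9}
$$

Let $\varepsilon_0$ be a small constant. Taking one cube, $b=0$ and $a=\pm\varepsilon_0N^{-1/2}$ in Lemma 3 gives the bound $N^{-1/2}$. We may therefore assume $\sigma<1/2$.

*Priors on two scales.* Take nested dyadic partitions into $k$ coarse and $K$ fine cubes. We require
$$
N\le k\le K\le N^{C},\qquad k^{-\gamma}K^{-\zeta}\lesssim K^{-\gamma}.\tag{10}
$$
Put $\eta=\varepsilon_0k^{-\gamma}$ and $t=\varepsilon_0K^{-\zeta}$. Fix a smooth function $B$ with values in $[0,1]$ and compact support in $(0,1)^p$, equal to one on $[1/4,3/4]^p$. Let $B_Q$ and $B_i$ be its rescalings to a coarse cube $Q$ and a fine cube $i$.

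In each coarse cube, draw a uniform sign $\lambda$. Under hypothesis $s$, draw the $\xi_i$ independently given $\lambda$, with density $\{1+s\lambda H(\xi)\}/2$ on $[-1,1]$. Set
$$
a=\eta\lambda B_Q,\qquad b=t\sum_{i\subset Q}\xi_iB_i.
$$
The moments of $\xi_i$ of order below $m$ do not depend on $s\lambda$.

Write $\delta=a+a(1/c-1)$. The derivatives of order $j$ of $b$, $a$ and $a(1/c-1)$ are, respectively, $O(tK^{j/p})$, $O(\eta k^{j/p})$ and $O(\eta tK^{j/p})$. By (10) and interpolation, B2, B3 and the restrictions of the causal submodel hold for small $\varepsilon_0$.

*Separation.* The prior mean of $\Delta$ is
$$
s\eta\sum_Q\sum_{i\subset Q}\int_iB_Q\;E\Big[\frac{H(\xi)}{1+t\xi B_i}\Big],
$$
where $\xi$ is uniform. By (7), the inner expectation is $(-1)^m$ times a quantity of exact order $(tB_i)^m$. So the two means differ by $d\asymp\eta t^m$. Independence across coarse cubes bounds each prior variance by $O(\eta^2/k)=o(1/N)$.

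*Distance.* Put $N'=2N/(1-\kappa^2)$ and
$$
\alpha=N'\eta^2\int B_Q^2\lesssim\frac{N\eta^2}k,\qquad\beta_i=N't^2\int B_i^2\lesssim\frac{Nt^2}K.
$$
Both $\alpha$ and $\sum_{i\subset Q}\beta_i$ are bounded, because $k\ge N$. For a sign $e$, let $\mu_j(e)$ be the $j$th moment of the density $(1+eH)/2$. Using (9) and substituting $e=s\lambda$, we get
$$
V_Q=\sinh(\alpha)\sum_{e,e'=\pm1}ee'\prod_{i\subset Q}\Phi_i(e,e'),\qquad\Phi_i(e,e')=\sum_{j\ge0}\frac{\beta_i^j}{j!}\mu_j(e)\mu_j(e').
$$
Each $|\Phi_i|$ is at most $e^{\beta_i}$. By moment matching, its four values differ by at most $2\beta_i^me^{\beta_i}$. Telescoping the products gives $V_Q\lesssim\alpha\sum_{i\subset Q}\beta_i^m$. Hence
$$
\sum_QV_Q\ \lesssim\ N(\eta t^m)^2\,\frac Nk\Big(\frac NK\Big)^{m-1}.\tag{11}
$$
We may take $w=C(\eta+t)$ in Lemma 3. This is polynomially small in $N$, so $k2^{-1/w}\to0$.

*Choice of scales.* Cube counts below are rounded up to powers of $2^p$.

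If (1) holds, take $m=1$ and $k=K=N^{2/(1+2\sigma)}$. Then (10) holds, $d\asymp N^{-\rho_{\rm cl}}$, and (11) is $O(\varepsilon_0^4)$.

If (1) fails, let $q$ be a minimizer and take
$$
m=q+1,\qquad K=N^{x_q^*},\qquad k=N^{\theta x_q^*}.
$$
Proposition 1(ii) gives $k\ge N$. The identity $\theta\gamma+\zeta=\gamma$ gives the last condition in (10). Now $d\asymp K^{-\sigma_q}\asymp N^{-\rho}$. The exponent of $N$ in (11) is
$$
1-2\rho-(\theta x_q^*-1)-q(x_q^*-1)=0.
$$

In both cases (11) is small for small $\varepsilon_0$, and the prior variances are $o(d^2)$. Lemma 3 completes the proof. $\square$

*Changes for Remark 1.* For the upper bound, use $Y^*=4DY$ and $D^*=4D$. For the lower bound, $\ell$ equals $-b/3$ when $D=0$ and $b+aY$ when $D=1$. Then $E_0[\ell\ell']=\int(bb'/3+aa'/4)$, which changes only the constants in $\alpha$ and $\beta_i$.

### D Proof of the lower bound in Theorem 2

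Theorem 1(i) gives the term $N^{-\rho}$, which dominates when $\sigma\ge1/2$. Assume $\sigma<1/2$. Fix $\varepsilon'>0$ so small that
$$
\sigma+(1+\sigma)\varepsilon'<\min(1/2,\ \sigma+\varepsilon).
$$
Choose an even integer $m>1+1/\varepsilon'$. Constants may now depend on $\varepsilon'$.

Use $k\asymp n^{1+\varepsilon'}$ cubes, and put
$$
\tau=n^{-\varepsilon'/m},\qquad t=\varepsilon_0k^{-\zeta},\qquad\eta=\varepsilon_0k^{-\gamma}.
$$
Let $B$ now be a nonzero smooth function with compact support in $(0,1)^p$, Lebesgue integral zero and $|B|\le1$.

Under hypothesis $s$, draw $(\lambda_1,\lambda_2,\xi)$ independently in each cube. Its density is $1+s\lambda_1\lambda_2H(\xi)$ with respect to the uniform law on $\{-1,1\}^2\times[-1,1]$. Set
$$
g=1+\tau\xi B_Q,\qquad c=1+t\lambda_1B_Q/g,\qquad a=\eta\lambda_2B_Q/g,
$$
and use the conditional law (8). Then $g$ is a density and $\delta=\eta\lambda_2B_Q/(g+t\lambda_1B_Q)$. As in Appendix C, B1–B3 hold for small $\varepsilon_0$ and large $n$.

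Relative to the law with $g=c=1$ and $a=0$, the perturbation is
$$
\ell=\tau\xi B_Q+\frac{\kappa\tilde ZB_Q\,(t\lambda_1\tilde D+\eta\lambda_2\tilde Y)}{1+\kappa\tilde Z\tilde D}.
$$
Its three components are orthogonal. So there are nonnegative numbers $\alpha_0,\alpha_1,\alpha_2=O(n/k)$ such that, for independent uniform $\xi$ and $\xi'$,
$$
V_Q=4\sinh(\alpha_1)\sinh(\alpha_2)\,E\big[H(\xi)H(\xi')e^{\alpha_0\xi\xi'}\big]\lesssim(n/k)^m.
$$
By the choice of $m$, we have $\sum_QV_Q\to0$. With $w=C(\tau+t+\eta)$, also $k2^{-1/w}\to0$.

The difference between the prior means of $\Delta$ is
$$
-2\eta t\sum_Q\int_QB_Q^2\;E\Big[H(\xi)\,\frac g{g^2-t^2B_Q^2}\Big]\,dx.
$$
The fraction is the average of $(g-tB_Q)^{-1}$ and $(g+tB_Q)^{-1}$. Since $m$ is even, (7) shows that the expectation is nonnegative and of exact order $(\tau B_Q)^m$. The separation is therefore
$$
d\asymp\eta t\tau^m\asymp n^{-\sigma-(1+\sigma)\varepsilon'}.
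$$
The prior variances are $O(1/k)=o(d^2)$. Lemma 3 gives $R_{\rm unknown}\gtrsim n^{-\sigma-\varepsilon}$. $\square$
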